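# Optimal Matrix-Free Algorithms for Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many ordinary Bellman updates it takes to solve a robust Markov decision process (MDP) with $L_1$-constrained ambiguity sets. Known exact methods scan every row of the nominal transition matrix, although in many large models it is only practical to multiply this matrix with vectors. For $S$ states, discount factor $\gamma$, rewards in $[0,1]$ and accuracy $\epsilon\le1$, we show that

$$\tilde\Theta\left(\min\left\{S,\ \frac{1}{(1-\gamma)\sqrt\epsilon}\right\}\right)$$

such products are necessary and sufficient to compute an $\epsilon$-optimal policy. Our algorithm handles $s,a$-rectangular and $s$-rectangular sets with plain or weighted norms. Its overhead per product is quasi-linear in the number of state-action pairs. The lower bound is unconditional, and it persists when the algorithm may also multiply by the transposed matrix or solve the nominal MDP with rewards of its choice. Since nominal MDPs need only $\mathcal O(\log(1/\epsilon))$ products at a fixed discount, robustness is exponentially more expensive in this model.

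## 1. Introduction

Robust Markov decision processes (RMDPs) protect a policy against errors in the transition probabilities. An adversarial nature picks these probabilities from an ambiguity set around a nominal model (Iyengar, 2005; Nilim & El Ghaoui, 2005). When the set is $s,a$-rectangular or $s$-rectangular, an optimal policy can be found by repeating a robust Bellman update (Wiesemann et al., 2013). A basic question is how much more this costs than solving the nominal MDP.

For models stored as tables, the answer is very little. Ho et al. (2018) compute exact updates for $L_1$-constrained sets by homotopy and bisection. For the plain norm, their runtime is within a logarithmic factor of the nominal one. Later work treats weighted norms, other norms and divergences (Ho et al., 2021; 2026), and gives polynomial and strongly polynomial bounds for the entire problem (Asadi et al., 2026; Zhong & Ye, 2026; Suilen & Pérez, 2026).

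Large MDPs, however, are often solved without a table. A nominal update needs only the product $\bar Pv$ of the transition matrix with a value function. If each action adds a random increment to the state, as in inventory and queueing models, fast Fourier transforms deliver this product in time $\mathcal O(SA\log S)$, while the table has $S^2A$ entries. Systems of independently evolving components allow similar savings. Exact robust updates lose these savings, because nature cuts each row of $\bar P$ at a different quantile. Reformulations of robustness as regularization do work with products (Derman et al., 2021; Kumar et al., 2023), but they require that nature is never restricted by the nonnegativity of probabilities.

In this paper, we settle the cost of $L_1$ robustness when $\bar P$ is accessed through products. Let $H=1/(1-\gamma)$. The obvious method for the plain norm rounds the values and computes a histogram of every row, as in categorical distributional reinforcement learning (Bellemare et al., 2017). The resulting counts are as follows.

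| Method | Products with $\bar P$ |
|---|---|
| Value iteration, no robustness | $\mathcal O(H\log(H/\epsilon))$ |
| Recover the table, then use exact updates | $S$ |
| Robust value iteration with histograms | $\tilde{\mathcal O}(H^3/\epsilon)$ |
| **Algorithm 1 (Theorem 2)** | $\tilde{\mathcal O}(H/\sqrt\epsilon)$ |
| **Any algorithm (Theorem 3)** | $\tilde\Omega(\min\{S,H/\sqrt\epsilon\})$ |

Sampling also avoids the table, but its cost grows as $\epsilon^{-2}$ (Clavier et al., 2023; Shi et al., 2023).

Our first contribution is the upper bound. We show that $\tilde{\mathcal O}(m)$ products determine nature's entire response curve, for all states and actions at once, to relative accuracy $1/m^2$. They also determine a *change* in these curves to within $1/m$ of the change in the value function. Refreshing the curves on a dyadic schedule then makes each further step of value iteration cost polylogarithmically many products on average. In particular, robustness is free, up to logarithmic factors, if one tolerates a total error equal to the reward of a single step.

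Our second contribution is the matching lower bound. It shows that the factor $1/\sqrt\epsilon$ must be paid beyond that accuracy, and that it multiplies the full horizon. It also shows that an RMDP cannot be solved by a few calls to a nominal solver with modified rewards. We are not aware of earlier lower bounds that separate robust from nominal MDPs in this model.

Several of our tools come from elsewhere. The bisection over values and the form of the randomized decision rule are due to Ho et al. (2018). We use the dyadic count-min sketch of Cormode & Muthukrishnan (2005). The rate $\epsilon^{-1/2}$ also appears in the streaming complexity of one-dimensional hinge losses (Andoni et al., 2020). Monotone and truncated value iteration were developed for sampled nominal MDPs by Sidford et al. (2018) and Jin et al. (2024), and our refresh schedule is that of a binary indexed tree (Fenwick, 1994). Gaussian instances are standard in lower bounds for matrix-vector queries (Sun et al., 2019; Braverman et al., 2020), including bounds for estimating a diagonal (Amsel et al., 2024). Our instance is not rotationally invariant, and we analyze it with a determinant argument known from linear bandits (Abbasi-Yadkori et al., 2011).

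Section 2 defines the model, and Section 3 shows how to sketch nature's response. Section 4 uses the sketches to solve the RMDP. Section 5 gives the lower bound. All proofs are in Appendix A.

**Notation:** $\Delta^S$ is the probability simplex, $x^+=\max\{x,0\}$, and $\circ$ is the entrywise product. Vector inequalities hold componentwise. A tilde hides factors polylogarithmic in $S$, $A$, $H$, the largest weight $W$, and the reciprocals of the accuracy and the failure probability.

## 2. Robust Bellman Updates without the Table

An RMDP has $S$ states, $A$ actions, rewards $r_{s,a}\in[0,1]$ and a discount factor $\gamma\in(0,1)$. The nominal distributions $\bar p_{s,a}\in\Delta^S$ are the rows of $\bar P\in\mathbb R^{SA\times S}$. Deviations are measured by $\|x\|_{1,w}=\sum_iw_i|x_i|$, scaled so that $1\le w_i\le W$. All state-action pairs share the same weights, since separate weights would themselves fill a table.

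For a value function $v$ and a budget $\xi\ge0$, nature's response is

$$q_{s,a}(\xi)=r_{s,a}+\gamma\min_{p\in\Delta^S}\left\{p^{\mathsf T}v:\|p-\bar p_{s,a}\|_{1,w}\le\xi\right\}.$$

In state $s$, nature chooses budgets from a set $\Xi_s\subset\mathbb R^A_+$. This set is defined by $\xi_a\le\kappa_{s,a}$ in the $s,a$-rectangular case and by $\sum_a\xi_a\le\kappa_s$ in the $s$-rectangular case. Two distributions are at distance at most $2W$, so we may assume that no budget exceeds $2AW$. For a stationary randomized policy $\pi$, let

$$(T_\pi v)_s=\min_{\xi\in\Xi_s}\sum_a\pi_{s,a}\,q_{s,a}(\xi_a),\qquad (Tv)_s=\max_\pi\,(T_\pi v)_s .$$

Both operators are monotone $\gamma$-contractions in the maximum norm. Their fixed points are the robust value function $v_\pi$ and the optimal value function $v^\star$, and they lie in $[0,H]^S$ (Iyengar, 2005; Wiesemann et al., 2013). A policy is *$\epsilon$-optimal* if $v_\pi\ge v^\star-\epsilon\mathbf 1$.

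An algorithm knows everything except $\bar P$, about which it learns by requesting products $\bar Pf$. We say that a procedure has **cost** $m$ if it uses at most $m$ products and $\tilde{\mathcal O}(mSA)$ other arithmetic operations.

The response is not linear in $\bar p_{s,a}$, but its dual objective is. For a price $\lambda\ge0$ of the budget, define

$$\mu(\lambda;v)=\min_j\,(v_j+\lambda w_j),\qquad h_i(\lambda;v)=\min\{v_i,\ \lambda w_i+\mu(\lambda;v)\},\qquad F(\lambda;v)=\bar P\,h(\lambda;v).$$

The minimizer in $\mu$ is the state that receives probability mass at price $\lambda$. The lower envelope $\mu$ can be built in time $\mathcal O(S\log S)$, after which each $h_i(\lambda;v)$ takes time $\mathcal O(\log S)$. The next lemma is a special case of the usual duality for transport balls.

**Lemma 1.** *Let $v\in[0,H]^S$. Each $h_i(\cdot;v)$ is concave, nondecreasing and $2W$-Lipschitz, with values in $[0,H]$. Moreover,*

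$$q_{s,a}(\xi)=r_{s,a}+\gamma\max_{0\le\lambda\le H}\left\{F_{s,a}(\lambda;v)-\lambda\xi\right\}.\tag{1}$$

*In particular, $q_{s,a}$ is nonincreasing and $H$-Lipschitz.*

One product evaluates $F$ at one price. The difficulty is that different rows need different prices.

## 3. Sketching Nature's Response

We work on the price grid $\Gamma=\{\tau,2\tau,\dots,N\tau\}$, where $N$ is a power of two and $N\tau=H$. The grid is never enumerated. Its size will be polynomial in $A$, $W$, $H$ and the reciprocal of the accuracy, so $\log N=\tilde{\mathcal O}(1)$.

An **$\eta$-sketch** of a function $\Gamma\to\mathbb R^{SA}$ is a data structure that returns any component at any grid point, with error at most $\eta$, in time $\tilde{\mathcal O}(1)$. Each construction below succeeds with probability at least $1-\delta$. Success means that *all* answers are accurate, so the sketch may be queried adaptively.

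Our building block handles functions that are monotone in the price.

**Lemma 2.** *Let $g_1,\dots,g_S$ map an interval of $\Gamma$ to $[0,1]$. Suppose that they are all nondecreasing or all nonincreasing, and that each value can be computed in time $\tilde{\mathcal O}(1)$. For every integer $m\ge1$, a $(1/m)$-sketch of $\lambda\mapsto\bar Pg(\lambda)$ can be built at cost $\tilde{\mathcal O}(m)$.*

Evaluating $\bar Pg$ at $m$ prices would not suffice, because each row may have large jumps at its own locations. Hashing finds the jumps of all rows together; see Appendix A.2.

Concavity squares the accuracy. We evaluate $F$ exactly at $\tilde{\mathcal O}(m)$ anchor prices and apply Lemma 2 to the slopes of the secants that start at the anchors. The error in the slope is then multiplied by the distance to the anchor.

**Lemma 3.** *For $v\in[0,H]^S$, an $\eta$-sketch of $F(\cdot;v)$ can be built at cost $\tilde{\mathcal O}(1+\sqrt{H/\eta})$.*

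Correcting a sketch after a small change in $v$ is much cheaper than rebuilding it. With unequal weights, the difference $h_i(\lambda;v)-h_i(\lambda;v')$ can oscillate as the receiving state changes. The oscillating factor is the same for all $i$, however, and can be taken outside the product.

**Lemma 4.** *Let $v,v'\in[0,H]^S$ satisfy $\mathbf 0\le v-v'\le b\mathbf 1$. An $\eta$-sketch of $F(\cdot;v)-F(\cdot;v')$ can be built at cost $\tilde{\mathcal O}(1+b/\eta)$.*

### 3.1. Bisection on a Sketch

A sketch is only approximately concave, and it supplies no derivatives. The bisection method of Ho et al. (2018) can nevertheless be run on it if tangents are replaced by approximate supporting lines. Let

$$K=4\lceil\log_{3/2}N\rceil+7.$$

**Lemma 5.** *Let $v\in[0,H]^S$ and $\eta\ge2AW\tau$. Given an $\eta$-sketch of $F(\cdot;v)$, one can compute, in time $\tilde{\mathcal O}(SA)$ and without further products, a vector $u$ and a policy $d$ such that*

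$$Tv-K\eta\mathbf 1\le u\le T_dv .$$

Combining Lemmas 3 and 5, with accuracy $\eta/K$ and a sufficiently fine grid, gives the cost of a single update.

**Theorem 1.** *For $v\in[0,H]^S$ and $\eta\in(0,H]$, a vector $u$ and a policy $d$ with $Tv-\eta\mathbf 1\le u\le T_dv$ can be computed with probability at least $1-\delta$ at cost $\tilde{\mathcal O}(\sqrt{H/\eta})$.*

The product count in Theorem 1 uses only the properties listed in Lemma 1. It therefore also holds for Wasserstein balls with transport costs $c_{ii}=0$ and $c_{ij}\in[1,2W]$ for $i\ne j$, where $h_i=\min_j(v_j+\lambda c_{ij})$. Lemma 4 is specific to $L_1$ norms.

## 4. Value Iteration with Lazy Sketches

Value iteration performs $\tilde{\mathcal O}(H)$ updates, each with accuracy about $\epsilon/H$. Applying Theorem 1 to every update would cost $\tilde{\mathcal O}(H^2/\sqrt\epsilon)$. In this section, we remove a factor of $H$.

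Algorithm 1 works in phases, each of which halves an error bound $E$. A phase has $\mathcal O(H)$ steps and needs updates with accuracy about $b=E/H$. No value may grow by more than $b$ in one step, a restriction that does not weaken the convergence bound. Iterates that are $2^j$ steps apart then differ by at most $2^jb$, and Lemma 4 sketches their difference at cost $\tilde{\mathcal O}(2^j)$. Such a sketch is needed only once in $2^{j+1}$ steps.

For an integer $t\ge1$, let $t^-$ be $t$ minus the largest power of two that divides it. Let $M$ be the smallest power of two with $M\ge2H$. Let $N$ be the smallest power of two with $N\ge8KAWH^2/\epsilon$. This $N$ is polynomially bounded because $K=\mathcal O(\log N)$.

> **Algorithm 1:** Matrix-free robust value iteration.
>
> Set $v\leftarrow\mathbf 0$ and $E\leftarrow H$, and let $\pi$ be arbitrary.
>
> **While** $E>\epsilon$:
>
> 1. Set $b\leftarrow E/H$, $\ \eta\leftarrow b/(4K(1+\log_2M))$ and $v^0\leftarrow v$.
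> 2. Build an $\eta$-sketch $\Sigma_0$ of $F(\cdot;v^0)$ by Lemma 3.
> 3. **For** $t=0,\dots,M-1$:
>    - If $t\ge1$, build an $\eta$-sketch $\Sigma_t$ of $F(\cdot;v^t)-F(\cdot;v^{t^-})$ by Lemma 4.
>    - Apply Lemma 5 to $\Sigma_t+\Sigma_{t^-}+\Sigma_{(t^-)^-}+\dots+\Sigma_0$ to obtain $(u,d)$.
>    - In each state with $u_s>v^t_s$, set $v^{t+1}_s\leftarrow\min\{u_s,v^t_s+b\}$ and $\pi_s\leftarrow d_s$. Elsewhere, set $v^{t+1}_s\leftarrow v^t_s$.
> 4. Set $v\leftarrow v^M$ and $E\leftarrow E/2$.
>
> **Return** $v$ and $\pi$.

The sum of sketches is evaluated on demand, and every sketch uses fresh randomness.

**Theorem 2.** *Let $\epsilon\in(0,1]$. For $s,a$-rectangular and $s$-rectangular weighted $L_1$ ambiguity sets with arbitrary budgets, Algorithm 1 has cost $\tilde{\mathcal O}(H/\sqrt\epsilon)$. With probability at least $1-\delta$, its output satisfies*

$$v^\star-\epsilon\mathbf 1\le v\le v_\pi\le v^\star .$$

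### 4.1. Computational Complexity

If one product takes time $t_{\bar P}$, the algorithm runs in time

$$\tilde{\mathcal O}\big((t_{\bar P}+SA)\,H/\sqrt\epsilon\big).$$

For convolution kernels, and for Kronecker products of matrices of bounded size, this is $\tilde{\mathcal O}(SAH/\sqrt\epsilon)$. Robust value iteration on the corresponding table takes time $\tilde{\mathcal O}(S^2AH)$. Our bound does not depend on the number of distinct weights.

## 5. A Matching Lower Bound

We now give the algorithm more power. It may request $\bar Pf$ or $\bar P^{\mathsf T}g$ for arbitrary real vectors, and it receives exact answers. It may draw independent next states from any rows $\bar p_{s,a}$. It may be adaptive and randomized, and its computation is free.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$. Let $k\ge1/c$ be an integer with $k\ln k\le cH/\sqrt\epsilon$, and put*

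$$n=\left\lfloor ck/\ln(4H)\right\rfloor .$$

*No algorithm that uses at most $n$ products and $nk$ draws returns an $\epsilon$-optimal policy with probability at least $2/3$ on every plain $L_1$ RMDP with $4k+3$ states and two actions. This holds for both kinds of rectangularity.*

*For any fixed $\gamma\in[1/2,1)$ and $\kappa\in(0,2)$, the statement remains true, with $c$ depending on $\gamma$ and $\kappa$, if every nonzero budget must equal $\kappa$.*

In the hard instance, the decision maker accepts or declines each of $k$ gambles. The outcomes of the gambles are grouped into $k$ cells of increasing value. Inside each cell, each gamble has a hidden mean-preserving perturbation. Nature cuts gamble $i$ in the middle of cell $i$, so only the *diagonal* perturbations affect the return.

Each diagonal perturbation moves mass of order $1/k$ across values that differ by $H/k$. If nature returns most of the mass to the initial state, its effect is repeated about $H$ times. The total effect $H^2/k^2$ equals $\epsilon$ when $k=H/\sqrt\epsilon$.

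This repetition leaves little probability mass below the cut. The hidden matrix is therefore almost triangular. This matters, because the diagonal of an exactly triangular matrix can be read to any accuracy from one product with a rapidly decaying vector. The next lemma shows that a small amount of noise below the diagonal limits the gain to a logarithmic factor.

**Lemma 6.** *Let $X$ be a $k\times k$ matrix of independent standard normal variables, and let $\beta\in(0,1)$. Put $\sigma_{ij}=1$ for $j\ge i$ and $\sigma_{ij}=\beta$ for $j<i$. Suppose that an adaptive randomized algorithm makes at most $n$ products with $\sigma\circ X$ or its transpose, and then outputs $\pi\in[0,1]^k$. Then*

$$\mathbb E\left[\Big(\frac1k\sum_i\pi_iX_{ii}\Big)^2\right]\le\frac{1+n\,(1+2\ln(1/\beta))}{k}.$$

The table can always be recovered with $S$ products, and the hard instance can be padded with absorbing states of reward one and budget zero. Theorems 2 and 3 thus give the following result.

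**Corollary 1.** *Let $\gamma\ge1/2$, $\epsilon\le1$ and $A\ge2$, and let $\min\{S,H/\sqrt\epsilon\}$ exceed a universal constant. The worst-case number of products needed to find an $\epsilon$-optimal policy with probability $2/3$ is $\tilde\Theta(\min\{S,H/\sqrt\epsilon\})$.*

All unknown transitions in the hard instance lead to absorbing states. One product therefore suffices to solve its *nominal* MDP exactly, for any rewards and any discount factor. Hence the lower bound also counts calls to such a solver. At a fixed discount, it further shows that an exact solution requires $\Omega(S)$ products, which is as many as recovering the table.

## 6. Conclusion

We showed that solving an $L_1$-constrained RMDP on a large state space takes $\tilde\Theta(1/((1-\gamma)\sqrt\epsilon))$ nominal Bellman updates. The near-equality of robust and nominal computation known from the tabular setting extends to matrix-free models at constant absolute accuracy, and it fails at high accuracy.

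The lower bound concerns black-box access. It does not exclude faster methods that inspect individual entries or exploit a particular kernel. We have not optimized logarithmic factors or evaluated the method numerically. The optimal dependence on the horizon for Wasserstein balls remains open, as do the optimal rates for other norms and divergences.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., and Musco, C. Fixed-sparsity matrix approximation from matrix-vector products. arXiv preprint, 2024.

Andoni, A., Burns, C., Li, Y., Mahabadi, S., and Woodruff, D. P. Streaming complexity of SVMs. In *APPROX/RANDOM*, 2020.

Asadi, A., Chatterjee, K., Montaseri, A., and Shafiee, A. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.

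Bellemare, M. G., Dabney, W., and Munos, R. A distributional perspective on reinforcement learning. In *ICML*, 2017.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. In *COLT*, 2020.

Clavier, P., Le Pennec, E., and Geist, M. Towards minimax optimality of model-based robust reinforcement learning. arXiv:2302.05372, 2023.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55(1):58–75, 2005.

Derman, E., Geist, M., and Mannor, S. Twice regularized MDPs and the equivalence between robustness and regularization. In *NeurIPS*, 2021.

Fenwick, P. M. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3):327–336, 1994.

Ho, C. P., Petrik, M., and Wiesemann, W. Fast Bellman updates for robust MDPs. In *ICML*, 2018.

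Ho, C. P., Petrik, M., and Wiesemann, W. Partial policy iteration for $L_1$-robust Markov decision processes. *Journal of Machine Learning Research*, 22, 2021.

Ho, C. P., Petrik, M., and Wiesemann, W. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Truncated variance reduced value iteration. In *NeurIPS*, 2024.

Kumar, N., Levy, K., Wang, K., and Mannor, S. An efficient solution to $s$-rectangular robust Markov decision processes. arXiv:2301.13642, 2023.

Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. The curious price of distributional robustness in reinforcement learning with a generative model. In *NeurIPS*, 2023.

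Sidford, A., Wang, M., Wu, X., and Ye, Y. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*, 2018.

Suilen, M. and Pérez, G. A. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. Querying a matrix through matrix-vector products. In *ICALP*, 2019.

Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183, 2013.

Zhong, H. and Ye, Y. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## A. Technical Results

### A.1. Proof of Lemma 1

The function $h_i$ is a minimum of nonnegative affine functions with slopes in $[0,2W]$, and it is at most $v_i$. This proves the first claim.

By linear programming duality, the minimum in the definition of $q_{s,a}(\xi)$ equals

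$$\max_{\lambda\ge0}\Big\{\min_{p\in\Delta^S}\big(p^{\mathsf T}v+\lambda\|p-\bar p_{s,a}\|_{1,w}\big)-\lambda\xi\Big\}.$$

The norm $\|p-\bar p\|_{1,w}$ is the least cost of transporting $\bar p$ to $p$ when a unit sent from $i$ to $j\ne i$ costs $w_i+w_j$. Indeed, every plan moves at least $|p_i-\bar p_i|$ into or out of state $i$, and a plan that ships only from surpluses to deficits moves exactly this amount.

The inner minimum is thus attained by leaving the mass of each state in place or sending it to its cheapest destination. Its value is $\bar p_{s,a}^{\mathsf T}h(\lambda;v)$. For $\lambda\ge H$ we have $h(\lambda;v)=v$, so larger prices are not needed. □

### A.2. Proof of Lemma 2

Since $\bar P\mathbf 1=\mathbf 1$, we may replace $g$ by $\mathbf 1-g$ and assume that the functions are nondecreasing. Extend them as constants to all of $\Gamma$, and identify $\Gamma$ with $\{1,\dots,N\}$.

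Round each $g_i$ down to a multiple of $1/(2m)$. The result is the distribution function of a measure $\nu_i$ with mass at most one and at most $2m$ atoms. Binary search locates the atoms in time $\tilde{\mathcal O}(m)$. Put $\nu_{s,a}=\sum_i\bar p_{s,a,i}\,\nu_i$. It remains to estimate the mass of every prefix under every $\nu_{s,a}$ to within $1/(2m)$.

The dyadic intervals form $D=1+\log_2N$ levels. For each level, draw $R=\lceil\log_2(2NSA/\delta)\rceil$ independent universal hash functions from its intervals into $B=4mD$ buckets. For each such function $\phi$ and each bucket $j$, request the product with the vector

$$f_i=\sum_{I:\ \phi(I)=j}\nu_i(I).$$

Component $(s,a)$ of the answer is $\sum_{I:\phi(I)=j}\nu_{s,a}(I)$. There are $DRB=\tilde{\mathcal O}(m)$ such vectors, and they are assembled from the atoms in time $\tilde{\mathcal O}(mS)$.

Fix $(s,a)$ and a dyadic interval $I$. The total in the bucket of $I$ exceeds $\nu_{s,a}(I)$ by a nonnegative amount with mean at most $1/B$. By Markov's inequality, this excess is above $2/B$ with probability at most $1/2$. The minimum over the $R$ hash functions therefore has error at most $2/B$, except with probability $2^{-R}$.

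There are fewer than $2NSA$ choices of $(s,a,I)$, so all estimates are accurate with probability at least $1-\delta$. A prefix is a disjoint union of at most $D$ dyadic intervals. Adding their estimates takes time $\mathcal O(DR)$ and gives error at most $2D/B=1/(2m)$. □

### A.3. Proof of Lemma 3

We omit the argument $v$. Let $m=\lceil\sqrt{H/\eta}\rceil$. One product gives $F(\tau)$. Each other grid point lies in a range $(\ell,2\ell]$ with $\ell\in\{\tau,2\tau,4\tau,\dots,H/2\}$. We treat these $\log_2N$ ranges separately.

Use $m$ products to evaluate $F$ at the anchors $\ell(1+j/m)$, $j=0,\dots,m-1$. For $\lambda\in(\ell,2\ell]$, let $\lambda^\circ$ be the largest anchor strictly below $\lambda$, and define

$$g_i(\lambda)=\frac{\ell}{H}\cdot\frac{h_i(\lambda)-h_i(\lambda^\circ)}{\lambda-\lambda^\circ}.$$

Both endpoints of this secant are nondecreasing in $\lambda$, so $g_i$ is nonincreasing by concavity. The slope of the secant lies between $0$ and $(h_i(\ell)-h_i(0))/\ell\le H/\ell$, so $g_i\in[0,1]$. We have

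$$F(\lambda)=F(\lambda^\circ)+\frac{H(\lambda-\lambda^\circ)}{\ell}\,\bar Pg(\lambda),\qquad \frac{H(\lambda-\lambda^\circ)}{\ell}\le\frac Hm .$$

A $(1/m)$-sketch of $\bar Pg$ from Lemma 2 thus gives $F$ with error at most $H/m^2\le\eta$. □

### A.4. Proof of Lemma 4

Let $c_i(\lambda)=\lambda w_i+\mu(\lambda;v)$ and $c_i'(\lambda)=\lambda w_i+\mu(\lambda;v')$. Both functions are increasing. Their difference $\theta(\lambda)=\mu(\lambda;v)-\mu(\lambda;v')$ lies in $[0,b]$ and does not depend on $i$. Define

$$x_i=\min\{(c_i-v_i')^+,\ v_i-v_i'\},\qquad y_i=\min\{(v_i'-c_i')^+,\ b\},\qquad z_i=\mathbb 1[c_i\le v_i'].$$

Then $x_i=\min\{v_i,c_i\}-\min\{v_i',c_i\}$. Consider the remaining difference $\min\{v_i',c_i\}-\min\{v_i',c_i'\}$. If $c_i\le v_i'$, it equals $\theta$. Otherwise it equals $(v_i'-c_i')^+$, which is at most $c_i-c_i'\le b$ and hence equals $y_i$. Therefore

$$F(\lambda;v)-F(\lambda;v')=\bar Px+\theta(\lambda)\,\bar Pz+\bar Py-\bar P(y\circ z).$$

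The functions $x_i/b$ are nondecreasing in $\lambda$. The functions $z_i$, $y_i/b$ and $y_iz_i/b$ are nonincreasing. All take values in $[0,1]$. Apply Lemma 2 to these four families with $m=\lceil4b/\eta\rceil$, and evaluate $\theta$ exactly from the two envelopes. Each of the four terms has error at most $b/m\le\eta/4$. □

### A.5. Proof of Lemma 5

Fix a state and drop its index. Rounding a price up to the grid gives, for every $\lambda\in[0,H]$, an estimate $\hat F_a(\lambda)$ with error at most $\eta+2W\tau\le2\eta$. Let $J=\lceil\log_{3/2}N\rceil$.

*Supporting lines.* Given an action $a$ and a budget $\xi\in[0,2AW]$, we maximize $\varphi(\lambda)=F_a(\lambda)-\lambda\xi$ over $[0,H]$ by trisection. Let $\lambda_1<\lambda_2$ split the current interval into thirds.

If the estimate of $\varphi(\lambda_1)$ is at least that of $\varphi(\lambda_2)$, discard the right third. In this case $\varphi(\lambda_2)-\varphi(\lambda_1)\le4\eta$, so concavity bounds $\varphi$ on the discarded part by $\varphi(\lambda_2)+4\eta$. Otherwise discard the left third, with the symmetric bound. Each round lowers the maximum by at most $4\eta$.

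After $J$ rounds, the interval has length at most $\tau$. Since $\varphi$ is $2AW$-Lipschitz, the midpoint $\lambda>0$ satisfies $\varphi(\lambda)\ge\max\varphi-(4J+1)\eta$. By (1), the line

$$l(\xi')=r_a+\gamma\big(\hat F_a(\lambda)-2\eta-\lambda\xi'\big)$$

satisfies

$$l\le q_a\ \text{ on }\mathbb R_+,\qquad l(\xi)\ge q_a(\xi)-\eta',\qquad\text{where }\eta'=(4J+5)\eta .$$

*$s,a$-rectangular sets.* Compute a line $l_a$ at $\kappa_a$ for each action. Return $u=\max_al_a(\kappa_a)$ and a maximizing action.

*$s$-rectangular sets.* We describe a test for a trial value $u$. It either returns a decision rule with $T_dv\ge u$ or certifies that $Tv\le u+\eta'+\eta$.

Call a budget $\xi$ *safe* for $a$ if the line computed at $(a,\xi)$ satisfies $l(\xi)\ge u$. If $\xi$ is not safe, then $q_a(\xi)\le u+\eta'$.

If $\kappa$ is safe for some action, return that action. Otherwise, choose a budget $\xi_a$ for each action as follows. If $0$ is not safe, put $\xi_a=0$. If it is, bisect $[0,\kappa]$, keeping one safe and one unsafe endpoint, until they are within $\eta/H$, and let $\xi_a$ be the safe endpoint. In both cases $q_a(\xi_a)\le u+\eta'+\eta$, because $q_a$ is $H$-Lipschitz.

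If $\sum_a\xi_a\le\kappa$, nature can choose these budgets, which certifies $Tv\le u+\eta'+\eta$. Otherwise, let $\mathscr A'$ be the set of actions whose $\xi_a$ is safe, and let $\lambda_a$ be the prices of their lines. Choose $d_a\propto1/\lambda_a$ on $\mathscr A'$ and $d_a=0$ elsewhere. For every feasible $\xi'$,

$$\sum_ad_aq_a(\xi_a')\ \ge\ u-\gamma\sum_{a\in\mathscr A'}d_a\lambda_a(\xi_a'-\xi_a)\ \ge\ u .$$

The last step holds because $d_a\lambda_a$ is constant on $\mathscr A'$ and $\sum_{\mathscr A'}\xi'_a\le\kappa<\sum_{\mathscr A'}\xi_a$.

Every decision rule achieves the value $0$, and $Tv\le H$. Bisect $[0,H]$ with the test until the interval has length at most $\eta$. Return its lower endpoint and the associated rule. Then $Tv\le u+\eta'+2\eta=u+K\eta$. The three nested searches take time $\tilde{\mathcal O}(A)$ per state. □

### A.6. Proof of Theorem 2

The algorithm builds $\tilde{\mathcal O}(H)$ sketches, each with fresh randomness. Divide $\delta$ equally among them and assume that all succeed.

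*Accuracy of a step.* Each step increases each component by an amount in $[0,b]$. Hence

$$\mathbf 0\le v^t-v^{t^-}\le(t-t^-)\,b\mathbf 1,\tag{2}$$

as Lemma 4 requires. The sum of sketches at step $t$ has at most $1+\log_2M$ terms, and the sketched functions telescope to $F(\cdot;v^t)$. The sum is thus a $b/(4K)$-sketch of $F(\cdot;v^t)$. Since $b>\epsilon/H$, the choice of $N$ gives $b/(4K)\ge2AW\tau$. Provided that $v^t\in[0,H]^S$, Lemma 5 yields

$$Tv^t-\tfrac b4\mathbf 1\le u\le T_dv^t .$$

*Invariant.* We claim that $v^t\le T_\pi v^t$ for the current policy $\pi$. This is true initially because rewards are nonnegative. Let $\pi'$ be the policy after step $t$. In an updated state, $v^{t+1}_s\le u_s\le(T_{\pi'}v^t)_s$. In any other state, $v^{t+1}_s=v^t_s\le(T_{\pi'}v^t)_s$. Since $v^t\le v^{t+1}$, monotonicity proves the claim. Iterating $T_\pi$ gives $\mathbf 0\le v^t\le v_\pi\le v^\star$, so the iterates do remain in $[0,H]^S$.

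*Progress.* Let $e_t=\|v^\star-v^t\|_\infty$, and suppose that $e_0\le E$. Then $e_t\le E$ throughout the phase, so $e_t-b\le\gamma e_t$. In every state, $v^{t+1}_s\ge\min\{u_s,v^t_s+b\}$. It follows that

$$e_{t+1}\le\max\{\gamma e_t+b/4,\ e_t-b\}=\gamma e_t+b/4 .$$

As $M\ge2H$, we get $e_M\le\exp(-2)E+Hb/4\le E/2$. By induction over the phases, the final error is at most $\epsilon$.

*Cost.* We have $b/\eta=\tilde{\mathcal O}(1)$. By (2) and Lemma 4, the sketch $\Sigma_t$ costs $\tilde{\mathcal O}(t-t^-)$ for $t\ge1$, and

$$\sum_{t=1}^{M-1}(t-t^-)=\tfrac12M\log_2M=\tilde{\mathcal O}(H).$$

The sketch $\Sigma_0$ costs $\tilde{\mathcal O}(\sqrt{H/b})=\tilde{\mathcal O}(H/\sqrt E)$. The calls to Lemma 5 take time $\tilde{\mathcal O}(HSA)$ per phase. There are $\lceil\log_2(H/\epsilon)\rceil$ phases, each with $E>\epsilon$, so the total cost is $\tilde{\mathcal O}(H/\sqrt\epsilon)$. □

### A.7. Proof of Lemma 6

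Condition on the algorithm's random choices. Each answer consists of linear functionals of $X$ that are determined by the earlier answers. By induction over these functionals, the law of $X$ given all answers is Gaussian, and its covariance is the orthogonal projector onto

$$\mathscr N=\{U:\ (\sigma\circ U)f=0\ \ \forall f\in\mathscr F,\quad(\sigma\circ U)^{\mathsf T}g=0\ \ \forall g\in\mathscr G\}.$$

Here $\mathscr F$ and $\mathscr G$ are the spans of the right and left query vectors, with dimensions $n_1+n_2\le n$. The conditional variance $V_i$ of $X_{ii}$ is therefore at least $U_{ii}^2/\|U\|_F^2$ for every nonzero $U\in\mathscr N$.

*A test matrix.* Fix $i$. Let $\phi_j=\beta$ for $j<i$ and $\phi_j=1$ otherwise. Let $\psi_l=\beta$ for $l>i$ and $\psi_l=1$ otherwise. If $j<l$, then $j<i$ or $l>i$. Hence $\psi_l\phi_j\le\sigma_{lj}$ for all $l$ and $j$.

Project the $i$th unit vector onto the orthogonal complements of $\phi\circ\mathscr F$ and $\psi\circ\mathscr G$, and call the results $y$ and $x$. Write

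$$y_i=\|y\|_2^2=1-\ell_i,\qquad x_i=\|x\|_2^2=1-\ell_i'.$$

The matrix $U_{lj}=\psi_lx_l\,\phi_jy_j/\sigma_{lj}$ lies in $\mathscr N$, because $\sigma\circ U=(\psi\circ x)(\phi\circ y)^{\mathsf T}$. It satisfies $\|U\|_F^2\le\|x\|_2^2\|y\|_2^2=U_{ii}$. Thus

$$V_i\ge(1-\ell_i)(1-\ell_i')\ge1-\ell_i-\ell_i',$$

where the first inequality is trivial if $U=0$.

*Summing over $i$.* Let $f_1,\dots,f_k\in\mathbb R^{n_1}$ be the rows of a matrix whose columns are an orthonormal basis of $\mathscr F$. Define

$$C_i=\beta^2\sum_{j<i}f_jf_j^{\mathsf T}+\sum_{j\ge i}f_jf_j^{\mathsf T}.$$

The formula for an orthogonal projector gives $\ell_i=f_i^{\mathsf T}C_i^{-1}f_i$. Since $C_{i+1}=C_i-(1-\beta^2)f_if_i^{\mathsf T}$,

$$\frac{\det C_{i+1}}{\det C_i}=1-(1-\beta^2)\ell_i\le\exp\big(-(1-\beta^2)\ell_i\big).$$

We have $C_1=I$ and $C_{k+1}=\beta^2I$. Multiplying over $i$ and using $t/(1-e^{-t})\le1+t$ yields

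$$\sum_i\ell_i\le\frac{2n_1\ln(1/\beta)}{1-\beta^2}\le n_1\big(1+2\ln(1/\beta)\big).$$

Reversing the order of the indices gives the same bound for $\sum_i\ell_i'$, with $n_2$ in place of $n_1$.

Let $m_i$ be the conditional mean of $X_{ii}$. By the law of total variance,

$$\mathbb E\sum_im_i^2=\mathbb E\sum_i(1-V_i)\le n\big(1+2\ln(1/\beta)\big).$$

Given the answers, $\pi$ is fixed. The squared conditional mean of $\frac1k\sum_i\pi_iX_{ii}$ is at most $\frac1k\sum_im_i^2$. Its conditional variance is at most $1/k$, because the conditional covariance of $X$ is a projector. Taking expectations proves the lemma. □

### A.8. Proof of Theorem 3

For the first statement, let $\beta=1/(4H)$. For the second, let $\beta=1-\kappa/2$. In both cases define

$$\rho=\min\Big\{\frac H2,\frac1{8\beta}\Big\},\qquad\alpha=\min\Big\{\frac\beta2,\frac{1-\beta}{2k}\Big\},\qquad g=\frac1{12k},\qquad y_0=\frac{\gamma}{4(1-\gamma^2)}\le\frac H8 .$$

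We also need the parameters

$$\bar\omega=1+\beta H,\qquad\zeta=\frac1{4000\,\bar\omega^2},\qquad L=\lceil3\log_2k\rceil,\qquad\varsigma=\sqrt{L/\zeta},\qquad\Lambda=\varsigma\sqrt{24\ln k}.$$

Note that $\Lambda=\mathcal O(\bar\omega\ln k)$. Let $X$ and $\sigma$ be as in Lemma 6, and put $Y=X/\Lambda$. The event $\mathscr E$ that all $|Y_{ij}|\le1/2$ has probability at least $1-2/k$. On this event we define an RMDP.

**Step 1: The instance.** There are $3k+2$ absorbing states, each with a *position* $t\in[1/2,1]$. The state at position $t$ has reward $(1-\gamma)(y_0+\rho t)\in[0,1]$, and hence value $y_0+\rho t$. A *floor* state has position $1/2$, and a *ceiling* state has position $1$. The others have positions $3/4+lg$ for $l=0,\dots,3k-1$. Consecutive triples of them form *cells* $1,\dots,k$.

The remaining states are $o$ and $x_1,\dots,x_k$. State $o$ has reward zero and moves to a uniformly random $x_i$. In $o$ and in the absorbing states, the two actions coincide and the budgets are zero. In each $x_i$ the budget is $2(1-\beta)$, per action or per state according to the kind of rectangularity.

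In state $x_i$, the action *decline* earns $1/4$ and moves to $o$. The action *accept* has the following nominal distribution.

- The three states of cell $j$ receive the masses $\alpha\sigma_{ij}\cdot\big(\frac{1-Y_{ij}}4,\ \frac{1+Y_{ij}}2,\ \frac{1-Y_{ij}}4\big)$.
- The floor receives $\beta-\alpha/2-(i-1)\alpha\beta$.
- The ceiling receives $1-\beta-\alpha/2-(k-i)\alpha$.

These masses are nonnegative by the choice of $\alpha$, and they sum to one.

The lowest-positioned mass $\beta$ of this distribution consists of the floor, the cells $j<i$, and the lower half of the mass of cell $i$. The total mass and the mean position of a whole cell do not depend on $Y$. The sum of mass times position over this lowest part is therefore

$$m_i+g\alpha Y_{ii}/4,$$

where $m_i\in[0,\beta]$ does not depend on $Y$. The reward for accepting is $1/4-\gamma\rho m_i\in[1/8,1/4]$. All rewards and budgets are thus independent of $X$.

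**Step 2: Values of policies.** Let $\pi_i$ be the probability of accepting in $x_i$, and let $\bar\pi$ be the average of these probabilities. Put

$$B_i=\frac{\gamma\rho g\alpha Y_{ii}}4,\qquad z=\frac{\gamma\cdot\frac1k\sum_i\pi_iB_i}{1-\gamma^2+\gamma^2\beta\bar\pi},\qquad y=y_0+z .$$

We claim that

$$v_\pi(o)=y,\qquad v_\pi(x_i)=\tfrac14+\gamma y+\pi_i(B_i-\gamma\beta z).\tag{3}$$

We first check that $o$ has the smallest value in this candidate vector. Since $\rho\alpha\le1/16$, we have $|B_i|\le1/768$. Consequently $|z|\le H/1536$ and $\gamma\beta|z|\le1/768$. These two bounds give $|z|\le\rho/2$, so $y$ is at most the value of any absorbing state. Moreover, the candidate value of $x_i$ exceeds $y$ by at least

$$\tfrac14-(1-\gamma)y-\tfrac2{768}\ \ge\ \tfrac18-\tfrac1{1536}-\tfrac2{768}>0 .$$

Nature therefore cannot lower the value of declining. Against accepting, it uses the full budget to move the highest-valued mass $1-\beta$ to $o$. This holds for both kinds of rectangularity. Declining is then worth $1/4+\gamma y$, and accepting is worth

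$$\tfrac14+\gamma(1-\beta)y+\gamma\beta y_0+B_i=\tfrac14+\gamma y+B_i-\gamma\beta z .$$

This verifies the fixed-point equation at $x_i$. The equation at $o$ follows from $y_0=\gamma(1/4+\gamma y_0)$ and the definition of $z$. Since $T_\pi$ has a unique fixed point, (3) holds.

Write $G(\pi)=\frac1k\sum_i\pi_iX_{ii}$. We have shown that

$$v_\pi(o)=y_0+Q\,\frac{G(\pi)}{\omega(\pi)},\qquad1\le\omega(\pi)\le\bar\omega,\tag{4}$$

where $\omega(\pi)=1+\gamma^2\beta\bar\pi/(1-\gamma^2)$ and, using $\gamma\ge1/2$,

$$Q=\frac{\gamma^2\rho g\alpha}{4\Lambda(1-\gamma^2)}\ge\frac{H\rho\alpha}{288\,k\Lambda}.$$

For $\beta=1/(4H)$ we have $\rho=H/2$, $\bar\omega=5/4$ and $\alpha\ge1/(8\max\{H,k\})$. The hypotheses give $k\ln k\le cH/\sqrt\epsilon$ and $\max\{H,k\}\le H/\sqrt\epsilon$. Hence, for a universal constant $c'>0$,

$$Q\ge\frac{c'H^2}{k\ln k\cdot\max\{H,k\}}\ge\frac{c'}{c}\,\epsilon .$$

For fixed $\gamma$ and $\kappa$ we have $Q\ge c'/(k^2\ln k)\ge c'\epsilon/(cH)^2$, with $c'$ depending only on $\gamma$ and $\kappa$. In both cases, a sufficiently small $c$ ensures that

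$$Q>5\bar\omega\epsilon.\tag{5}$$

**Step 3: Simulating the algorithm.** Suppose that an algorithm as in the theorem exists. We run it for every $X$, stopping it with an arbitrary output if it exceeds its limits or fails to return a policy.

The unknown part of $\bar P$ consists of the entries of $\sigma\circ X$, each multiplied by the fixed pattern $\frac\alpha\Lambda(-\frac14,\frac12,-\frac14)$. A product with $\bar P$ or $\bar P^{\mathsf T}$ can thus be answered with one product with $\sigma\circ X$ or its transpose.

To answer draws, we give the simulation the side information $X_{ij}+\varsigma Z_{ijl}$ for all $i,j$ and $l\le L$, where the $Z_{ijl}$ are independent standard normal variables. Only draws from the accept rows need attention, since all other rows are known.

For each of the first $k$ draws from accept row $i$, choose the floor, the ceiling or a cell with its known probability. On the $l$th visit to cell $j$, return its middle state with probability

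$$\tfrac12\Big(1+\operatorname{clip}_{[-1,1]}\big((X_{ij}+\varsigma Z_{ijl})/\Lambda\big)\Big),$$

and otherwise return one of its two outer states uniformly. If $l>L$, answer arbitrarily.

For a given pair $(i,j)$, more than $L$ visits occur with probability at most $(k\alpha)^L\le2^{-L}\le k^{-3}$. Without clipping, the probability of the middle state given $X$ would be exactly $(1+Y_{ij})/2$. On $\mathscr E$, clipping changes it by at most

$$\mathbb E\big(\varsigma|Z_{ijl}|/\Lambda-\tfrac12\big)^+\le\exp\big(-\Lambda^2/(8\varsigma^2)\big)=k^{-3}.$$

Each draw uses its own noise variable. For every $X\in\mathscr E$, these $k^2$ draws can therefore be coupled with true draws, except with probability $2/k$.

If the algorithm draws from a row more than $k$ times, read that row with one transposed product and sample from it directly. This happens for at most $n$ rows. The simulation thus uses at most $2n$ products. With probability at least $2/3-4/k$, the event $\mathscr E$ holds and the output $\pi$ is $\epsilon$-optimal.

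**Step 4: The contradiction.** Gaussian conditioning on the side information gives

$$X=\hat X+(1+\zeta)^{-1/2}X' .$$

Here $\hat X$ is a function of the side information with $\mathbb E\hat X_{ij}^2\le\zeta$, and $X'$ is a standard normal matrix independent of the side information. Given the side information, products with $\sigma\circ X$ are equivalent to products with $\sigma\circ X'$. Lemma 6, applied to $X'$, yields

$$\mathbb E\,G(\pi)^2\le2\zeta+2\,\frac{1+2n(1+2\ln(1/\beta))}{k}\le4\zeta=\frac1{1000\,\bar\omega^2},$$

provided that $c$ is small enough. By Markov's inequality, $|G(\pi)|\le1/(10\bar\omega)$ with probability at least $0.9$.

Let $\pi'$ accept exactly when $X_{ii}>0$. Then $G(\pi')$ has mean $1/\sqrt{2\pi}>0.39$ and variance at most $1/k$. For small $c$, we thus have $G(\pi')\ge0.3$ with probability at least $0.9$.

When both events and $\mathscr E$ occur, (4) and (5) give

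$$v^\star(o)-v_\pi(o)\ \ge\ v_{\pi'}(o)-v_\pi(o)\ \ge\ \frac{(0.3-0.1)\,Q}{\bar\omega}\ >\ \epsilon .$$

The probability that $\mathscr E$ holds and $\pi$ is $\epsilon$-optimal is therefore at most $0.2$. For small $c$, this contradicts Step 3. □
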